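# One Extra State Generically Restores Social Learning from the Immediate Neighbor

Claude

*Autonomous unpublished manuscript*

**Abstract— We consider Bayesian agents who guess an unknown state in sequence, each seeing only a private signal and the previous guess. With two states and bounded likelihood ratios, such agents never learn. We show that one more state can remove this failure. Take $m\ge2$ equally likely states whose likelihood ratios obey prescribed finite bounds greater than $m-1$ (for $m=2$, any nontrivial bounds). Add one state, and the matching action, with an arbitrarily small positive prior and no restriction on its signal density. For a Baire-generic signal structure in this class, the probability of a correct guess tends to one in every equilibrium. For the same structures, agents who observe all past actions fail to learn in every equilibrium. For three equally likely states, we determine exactly which systems of nontrivial bounds permit generic learning.**

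## I. Introduction

People who decide under uncertainty often know little of what others have done, and may see only the most recent choice. A basic question is whether this changes what a society can eventually learn.

With two states, the classical answer is that it does not. Banerjee [3] and Bikhchandani et al. [5] showed that agents who see the whole history can herd on a wrong action. Smith and Sørensen [14] showed that such agents learn when private beliefs are unbounded and fail when they are bounded. Lobel, Acemoglu, Dahleh and Ozdaglar [13] obtained the same dichotomy when each agent sees only his immediate neighbor. With more states, Kartik et al. [11] give a condition for learning at all priors that is the same on every network with expanding observations. When the task is to guess one of finitely many states, it requires every pairwise likelihood ratio to be unbounded. Their necessity argument may use priors without full support, and they note that failure at a given prior is a separate question.

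In this paper we show that, at a prior with full support, the immediate neighbor can be strictly better than the whole history. Agents who see one action can learn to separate states between which every signal is weak.

Our main result concerns $m\ge2$ equally likely *main* states and one extra state $*$ with any positive prior. The likelihood ratios among main states obey prescribed bounds greater than $m-1$, and no bound involves $*$. We prove that for a dense $G_\delta$ set of such signal structures, agents who observe their immediate neighbor learn the state in every equilibrium (Proposition 4).

Two simple necessary conditions put this in context. Assume that no signal rules out a state, and join two states if their likelihood ratio is unbounded in both directions. Learning from the whole history requires this graph to be complete. Learning from the immediate neighbor requires it to be connected. When all the prescribed bounds are finite, our structures learn with a star, which has the fewest edges possible. For three equally likely states this yields a complete generic classification.

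The mechanism is as follows. A rare misleading signal makes an agent choose $*$, and his successors copy him until another rare signal ends the episode. The length of the episode can be strong evidence about the main states, although no single signal is. Nobody observes this length. However, if episodes begin only at isolated dates, an agent can infer it from his own position. We construct identically distributed signals under which self-interested agents produce such a schedule.

Our work is related to hypothesis testing with finite memory. Cover [9] and Koplowitz [12] designed time-varying rules that learn from bounded signals, the latter with $m+1$ memory states for $m$ Bernoulli hypotheses. The idea of using a spare memory state for a long test comes from this work. Drakopoulos et al. [10] showed, with two states, that designed rules learn from two predecessors while equilibrium play does not. In our model no decision rule is imposed.

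Bayesian learning with bounded beliefs is known for certain random networks [1], and Sugano [15] and Chen [7] recently obtained it on specially built deterministic networks. Chen also shows that, with two equally likely states and likelihood ratios bounded by $\Gamma$, the error under immediate-neighbor observation is at least $1/(1+\Gamma^2)$. We leave that network unchanged. Persistent switching on it was studied by Çelen and Kariv [6], and full observation with many states is treated in [2] and [8].

Section II gives the model and Section III the class of signals. Section IV describes the equilibrium dynamics. Section V proves the results.

## II. The Model

The set of states, which is also the set of actions, is $\Theta=\{1,\dots,m,*\}$ with $m\ge2$. Each main state $1,\dots,m$ has prior probability $\pi$, and $*$ has prior probability $\varepsilon=1-m\pi\in(0,1)$.

Agents $n=1,2,\dots$ act in order. Agent $n$ chooses $x_n\in\Theta$ and earns $1$ if $x_n$ equals the state $\theta$, and $0$ otherwise. Given $\theta$, the private signals $s_n\in[0,1]$ are independent with density $f_\theta$. We call $f=(f_i)_{i\in\Theta}$ the *signal structure*.

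Agent $n$ knows his position and observes $s_n$ and, if $n>1$, the action $x_{n-1}$. In an *equilibrium*, each agent maximizes his expected payoff given the strategies of his predecessors. Ties may be broken in any way, including by independent randomization. The *full-history model* differs only in that agent $n$ observes $x_1,\dots,x_{n-1}$.

**Definition 1: (Asymptotic Learning)** An equilibrium has *asymptotic learning* if $P(x_n=\theta)\to1$.

## III. Private Beliefs

**Definition 2: (Unbounded Pairs)** Write $j\preceq i$ if $f_j\le Cf_i$ almost everywhere for some constant $C$. The pair $\{i,j\}$ is *unbounded* if neither $j\preceq i$ nor $i\preceq j$. A structure is *positive* if all its densities are positive almost everywhere.

Fix bounds $\Gamma_{ij}$ for distinct main states. Let $\mathcal F$ be the set of structures with
$$f_j\le\Gamma_{ij}f_i\qquad\text{for all main states } i\ne j,\tag{1}$$
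where an infinite bound imposes no restriction.

**Assumption 1:** $m-1<\Gamma_{ij}\le\infty$ for all main states $i\neq j$.

With the $L^1$ distance, $\mathcal F$ is a complete metric space. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal F$. By Baire's theorem, such a set is dense.

A structure is *finite* if its densities are constant on the pieces of a finite partition into intervals. We identify each piece with its vector of probabilities $\sigma=(\sigma_i)_{i\in\Theta}$ and call it a *signal*. To *add* a rare signal, we give it a short subinterval of one fixed positive signal and subtract its vector from that signal. This is a small $L^1$ perturbation. In every finite structure below, each signal that can occur in a main state satisfies (1) strictly. Small changes to the nonzero coordinates therefore stay in $\mathcal F$.

**Lemma 1:** Positive finite structures satisfying (1) strictly are dense in $\mathcal F$. Positivity is generic.

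*Proof:* For density, average $f$ over a fine dyadic partition and mix it with a small multiple of the uniform density. The measure of the set where some density vanishes is upper semicontinuous in $f$. Hence it is below $1/k$ on a dense open set, for every $k$. ■

## IV. Evolution of the Process

As in [13], we follow the deterministic evolution of ex ante probabilities. Let
$$\mu_n(i,a)=P(\theta=i,\ x_n=a),$$
so that $P(x_n=\theta)=\operatorname{tr}\mu_n$. For such a matrix $\mu$, write $c_a=\mu(a,a)$. For a main state $a$, write
$$u_a=\mu(*,a),\qquad v_a=\mu(a,*).$$
The ratios $\mu(i,a)/c_a$ with $i\ne a$ are the *odds in column $a$*. An agent *copies* if he repeats the action he observes, and *switches* otherwise.

The next lemma is the usual improvement principle [4], [13].

**Lemma 2: (Information Monotonicity)** After observing $x_n=a$ and signal $s$, agent $n+1$ chooses a maximizer over $i$ of $\mu_n(i,a)f_i(s)$. Each diagonal entry of $\mu_n$ is maximal in its column, and
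$$\operatorname{tr}\mu_{n+1}-\operatorname{tr}\mu_n=\sum_a\int\Big[\max_i\mu_n(i,a)f_i-\mu_n(a,a)f_a\Big]\,ds\ \ge0.\tag{2}$$

*Proof:* The posterior is proportional to $\mu_n(i,a)f_i(s)$, which gives the rule and (2). Each column $b$ of the next matrix is an integral of vectors whose coordinate $b$ is maximal. The same applies to the first agent, with the prior in place of a column. ■

Define
$$W(f)=\sup_n\ \inf_{\text{equilibria}}\operatorname{tr}\mu_n .$$
By Lemma 2, $W(f)=1$ implies asymptotic learning in every equilibrium.

**Lemma 3:** $W$ is lower semicontinuous.

*Proof:* Let $f^k\to f$, fix $n$, and choose an equilibrium for each $f^k$. Along a subsequence, the first $n$ matrices converge, and the first $n$ decision rules converge weak-$*$ in $L^\infty$. The limit rules generate the limit matrices under $f$. Optimality of a rule is equivalent to the equality in (2), or its analogue for the first agent, and this equality passes to the limit. So the infimum at date $n$ is lower semicontinuous, and so is its supremum over $n$. ■

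Call a finite structure *tie-free* if
$$P(\theta=i,\,x_n\in A)\,\sigma_i\ne P(\theta=j,\,x_n\in A)\,\sigma_j\tag{3}$$
unless both sides vanish. This is required for all $i\ne j$, all signals $\sigma$, all $A\subseteq\Theta$, all $n\ge0$, and all pure rules of the first $n$ agents. For $n=0$, the condition on $x_n$ is omitted. A tie-free structure has a unique equilibrium outcome.

**Lemma 4:** Fix the number of signals and the positions of their zero coordinates, with at least two signals possible in each state. Then almost every such structure is tie-free.

*Proof:* For fixed rules, the left side of (3) is a polynomial in the signal probabilities of state $i$ alone. It vanishes when $\sigma_i=0$, so it is identically zero or nonconstant. The right side is a polynomial of the same kind in different variables. Unless both are identically zero, they agree only on a null set. There are countably many conditions. ■

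For a finite structure, define the thresholds
$$L(i,a)=\min_{\sigma:\ \sigma_i>0}\ \sigma_a/\sigma_i .$$
The *stationary zone* is the set of matrices with $\mu(i,a)/c_a<L(i,a)$ for all $i\neq a$. Once $\mu_n$ enters it, everyone copies and the matrix remains constant.

## V. Convergence Analysis

### A. Necessary Conditions

The first proposition uses a standard argument (compare [10] and [14]).

**Proposition 1:** Let $f$ be positive. If an equilibrium of the full-history model has asymptotic learning, then every pair of states is unbounded.

*Proof:* Suppose there is learning and $f_j\le Cf_i$ with $j\ne i$. By martingale convergence, the posterior given $x_1,\dots,x_n$ concentrates on $\theta$ almost surely. The action $x_n$ maximizes this posterior. So in state $i$, the actions almost surely equal $i$ eventually.

There are countably many such action sequences, so one of them has positive probability in state $i$. The conditional probabilities of departing from it are then summable in state $i$. In state $j$ they are at most $C$ times as large, and each is below one by positivity. The sequence therefore has positive probability in state $j$, which contradicts learning. ■

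**Proposition 2:** Let $f$ be positive. If an equilibrium of the immediate-neighbor model has asymptotic learning, then the unbounded pairs form a connected graph on $\Theta$.

*Proof:* Suppose $C\neq\Theta$ is a component. A state outside $C$ is comparable under $\preceq$ with every state in $C$. If it lies below one end of an edge, transitivity forces it below the other end. So it lies below all of $C$ or above all of $C$.

If no outside state lies below $C$, put $A=\Theta\setminus C$. Otherwise, let $A$ be the complement of the set of outside states below $C$. In both cases $A$ is nonempty and proper, and $j\preceq i$ whenever $i\in A$ and $j\notin A$.

Under learning all odds tend to zero. Hence, from some date on, nobody switches out of $A$. At a late date the event $x_n\in A$ has positive probability, and by positivity this is so in every state. In a state outside $A$, the resulting error is permanent. ■

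### B. Reaching the Stationary Zone

We first find a dense set of structures whose process stops at a well-controlled point. We then show that arbitrarily rare new signals can remove a fixed fraction of the remaining error.

In this subsection and the next, all bounds are finite, and $\bar\Gamma$ denotes the largest. Replacing each bound by the least product along a path, we may assume $\Gamma_{ik}\le\Gamma_{ij}\Gamma_{jk}$. Fix $\kappa>1$ and $\underline c>0$ with
$$m-1<\kappa^4<\min\Gamma_{ij},\qquad \underline c=\pi\big(1-(m-1)\kappa^{-4}\big).$$

**Definition 3: (Clean Structure)** A tie-free finite structure is *clean* if the following hold.

- It consists of positive signals, called *ordinary*, and two signals $Q=(0,\dots,0,q)$ and $R=(r_1,\dots,r_m,0)$, with $0<q<\min_j r_j$ and $1-q>\kappa^{-1/2}$.
- All entries of every $\mu_n$ are positive, and $\mu_n$ converges to a matrix $\mu_\infty$ with $u=v=0$.
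- At $\mu_\infty$, we have $0<\mu_\infty(j,a)/c_a<L(j,a)<\kappa^{-4}$ for all main states $j\ne a$.

**Lemma 5:** Clean structures are dense in $\mathcal F$.

*Proof:* The proof has three steps.

*Step 1: Construction.* Start from a finite structure as in Lemma 1. Choose $\Gamma'_{ij}<\Gamma_{ij}$ exceeding $\kappa^4$ and all its ratios $\sigma_j/\sigma_i$, with $\Gamma'_{ik}<\Gamma'_{ij}\Gamma'_{jk}$ for distinct indices. To obtain such numbers, raise the bounds to a power just below one and multiply them by a number just above one.

For each main state $j$, add a signal $H_j$ with probability $\beta_j$ in state $j$, probability $\beta_j/\Gamma'_{aj}$ in each other main state $a$, and much smaller probability in state $*$. Take $\beta_1$ and all ratios $\beta_{j+1}/\beta_j$ small. Add a rare signal $H_*$ with equal main coordinates and a much larger $*$ coordinate. Add rare signals $Q$ and $R$, with equal $r_j$. Finally, perturb slightly so that the structure is tie-free.

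For main states $j\neq a$, the signal $H_j$ alone attains $L(j,a)$, and $L(j,a)<\kappa^{-4}$. For every $a\in\Theta$, the first agent chooses $a$ on $H_a$, and later agents copy $a$ on $H_a$ by Lemma 2. So all entries of $\mu_n$ are positive.

*Step 2: Switches between main actions stop.* The increments (2) are summable. The contributions of $Q$ and $R$ show that $u_a$ and $v_a$ are summable over time. The contribution of $H_j$ gives
$$\mu_n(j,a)\le L(j,a)c_a+o(1).$$
Each main row sums to $\pi$, so eventually $c_j>\underline c$ for all main states $j$. Also $c_*\to\varepsilon$.

Consequently, at late dates only $Q$ causes a switch to $*$, and only $R$ causes a switch from $*$. A switch from a main action $a$ to a main action $j$ occurs only on $H_j$, and only when $\mu_n(j,a)/c_a=L(j,a)+o(1)$. Call this a *$j$-move*.

Put $N_{m+1}=0$ and $N_j=m(N_{j+1}+1)$. We claim that a late time interval with no $i$-moves for $i<j$ has at most $N_j$ periods with moves. We use downward induction on $j$.

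A $j$-move out of column $a$ lowers $\mu(j,a)/c_a$ by at least a constant times $\beta_j$. The $j$-moves out of other columns do not affect column $a$. One period of $i$-moves with $i>j$ changes these odds by $O(\beta_{j+1})$. The constants do not depend on the $\beta$'s, and the total remaining effect of $R$ is $o(1)$.

Suppose the interval has $m$ periods with $j$-moves. Two of the first $m$ involve the same column $a$. By induction, at most $N_j$ periods with moves lie between them, endpoints included. If $\beta_{j+1}/\beta_j$ is small enough, the odds cannot have returned to $L(j,a)+o(1)$, a contradiction. So there are fewer than $m$ such periods, and the claim follows. The case $j=1$ shows that the moves stop.

*Step 3: The limit.* After the last move, the entries $\mu(j,a)$ with $j,a$ main can only increase, so they have positive limits. Each $v_j$ decays geometrically, so the action taken on $R$ in column $*$ is eventually constant. Hence, for large $n$ and all main states $j$,
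$$\mu_\infty(j,a)=P(\theta=j,\ x_n\in A),$$
where $A$ is $\{a\}$ or $\{a,*\}$. By (3), the limiting inequality $\mu_\infty(j,a)\le L(j,a)c_a$ is strict. ■

Let $t_0>0$ be a small constant depending only on the prior and the bounds. It is chosen in Section V-C.

**Definition 4: (Prepared Structure)** A positive tie-free finite structure is *prepared* if there are $N$ and $t\in(0,t_0)$ such that $\mu=\mu_N$ and $s=\sum_jv_j$ satisfy the following.

- **(P1)** $\mu$ is in the stationary zone, and $(\mu(i,a)+s)/c_a<L(i,a)$ for every main state $a$ and every $i\ne a$. Also $L(j,a)<\kappa^{-4}$ for main states $j\ne a$.
- **(P2)** For every main state $a$, the interval $I_a=\big(u_a/c_a,\ (u_a+s)/c_a\big]$ lies in $(\kappa^{-1/2}t,\ t)$ and contains no earlier value of $u_a/c_a$.
- **(P3)** After relabeling the main states, $v_j<\kappa^{-3}\max(v_1,v_2)$ for $j>2$, and
$$1-\operatorname{tr}\mu<2m^2\max\{\mu(1,2),\mu(2,1)\}.$$

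Property (P1) implies $W=\operatorname{tr}\mu$ and, by the row sums, $c_a>\underline c$ for every main state $a$.

**Lemma 6:** Prepared structures are dense in $\mathcal F$.

*Proof:* *Step 1: (P1) and (P2).* In a clean structure, replace $Q$ by $q(t,\dots,t,1)$ and $R$ by $(r_1,\dots,r_m,t^{3/2})$, compensating in one ordinary signal. Perturb by at most $t^2$ to make the structure tie-free. We let $t\to0$.

In a fixed neighborhood of $\mu_\infty$, only two kinds of switch occur. Signal $Q$ causes a switch from $a$ to $*$ when $u_a/c_a$ exceeds $t(1+O(t))$. Signal $R$ causes a switch from $*$ when $\max_jr_jv_j$ exceeds $c_*t^{3/2}(1+o(1))$.

Fix a large $n_0$. As $t\to0$, the matrix $\mu_{n_0}$ tends to its value in the clean structure. Let $\nu$ be the largest of the $u_a$ and $v_a$ at that value. While the process stays in the neighborhood and $n\le(\log t)^2$,
$$u_a,\ v_a=O\big(\nu(1-q)^{n-n_0}+t\big).$$
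The same bound holds for the movement of the matrix in one period. The total movement is thus $O(\nu)+o(1)$, so the process does stay in the neighborhood. Since $n_0$ is arbitrary, $\mu_n\to\mu_\infty$ as $t\to0$ and $n\to\infty$ in this range.

While $Q$ keeps causing switches in column $a$, each period multiplies $u_a$ by $1-q+O(t^2)$ and adds $O(t^{3/2})$. Hence
$$u_a/c_a=(k_a+o(1))(1-q)^n+O(t^{3/2})$$
for a constant $k_a>0$. Take $t=t'(1-q)^l$ with integers $l\to\infty$, where no $k_a/t'$ is an integer power of $1-q$. These switches then stop at date $l+O(1)$, leaving
$$u_a/c_a=(\tau_a+o(1))\,t,\qquad 1-q<\tau_a<1 .$$
Later changes in these odds are $o(t)$, so the switches do not resume. The changes are also nonnegative, because each inflow through $R$ carries mass of order $t^{3/2}$ in state $*$ and mass $O(t)$ in state $a$.

Just after the last switch on $Q$, every $v_j$ is of exact order $t$. It then shrinks by the factor $1-r_j+O(t^2)$ per period. After a further number of periods of exact order $\log(1/t)$, all switching stops. Call that date $N$, and note that $s=O(t^{3/2})$.

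This gives (P1). Earlier values of $u_a/c_a$ are either at least $t(1-o(1))$ or at most the final value, which gives (P2). Moreover, $\mu_N\to\mu_\infty$, and $v_j/v_i\to0$ whenever $r_j>r_i$.

*Step 2: (P3).* Take a structure from Step 1 with $t$ small. Label the states so that $\mu(2,1)$ is the largest off-diagonal entry between main states. The second inequality in (P3) then holds.

Regard all present signals as ordinary. Add new, very rare signals $Q$ and $R$ as in Definition 3, with all $r_j$ within a factor $\kappa$ of each other and $r_j>\max(r_1,r_2)$ for $j>2$. Perturb to make the structure tie-free.

The first $N$ matrices barely change. Afterwards, $Q$ and $R$ send $u$ and $v$ to zero, raise the diagonal, and add at most $s$ to any other entry. By (P1), they never cause an ordinary signal to produce a switch. The new structure is therefore clean, and its limit satisfies the second inequality in (P3). Applying Step 1 to it gives all three properties. ■

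### C. Leaving the Stationary Zone

Fix a large integer $K$, depending only on $\kappa$ and $\bar\Gamma$, and put
$$\gamma=1-1/K>1/\kappa,\qquad p=\frac1{1+\gamma},\qquad \xi=K^{-3},\qquad \zeta=K^{-5}.$$
Then take $t_0$ small in terms of $K$, the prior and the bounds.

In this subsection $a\in\{1,2\}$ and $a'=3-a$. The *level* of a matrix is $y=\max(v_1,v_2)$, and we write $V=y/c_*$. A positive matrix is *admissible* if its odds in the main columns are at most $\kappa^{-4}$, if $V<\gamma/2$, and if $v_j\le\kappa^{-3}y$ for $j>2$.

Fix finitely many intervals $(z^-,z^+)$ in $(0,1)$, called *gaps*, with disjoint closures and $\gamma z^+<z^-$. Let $\varphi(V)=z^-$ when $V$ lies in a gap, and $\varphi(V)=V$ otherwise.

**Definition 5: (Drain)** The *drain* is the following continuous motion of a matrix. For each $a\in\{1,2\}$ with $v_a=y$, mass flows from column $*$ to column $a$ at these rates:

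| State | $a$ | $a'$ | $j>2$ | $*$ |
|---|---|---|---|---|
| Rate | $v_a$ | $\gamma v_{a'}$ | $\kappa v_j$ | $c_*\varphi(V)$ |

We record three properties, valid when $V<\gamma/2$.

**(D1)** All odds in column $*$ decrease, since $c_*$ falls at relative rate at most $2V<\gamma$. The ratios $v_j/y$ for $j>2$ do not increase.

**(D2)** If $v_a>v_{a'}$ initially, the two *meet* at the level
$$M=v_a\,(v_{a'}/v_a)^K.\tag{4}$$
Until then, $v_{a'}/v_a=(M/y)^{1/K}$. Afterwards they remain equal, and $c_1$ and $c_2$ each gain $p$ units per unit fall of the level.

**(D3)** Outside the gaps, $c_a-u_a$ is constant. Crossing a gap with only the flow to column $a$ running raises $c_a-u_a$ by $c_*G$, where $c_*$ is taken on entry. By homogeneity, $G$ depends only on the gap. For given $z^+$, we can choose $z^-$ so that $G$ takes any value in $(0,z^+/(4K^2))$.

To see the last claim, note that the gain is $\int(1-z^-/V)\,|dy|$. It is continuous in $z^-$ and vanishes at $z^-=z^+$. At $z^-=\gamma z^+$, the integrand stays at least $1/(2K)$ while $y$ falls by the fraction $1/(2K)$.

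The next lemma shows that rare signals can make equilibrium play follow the drain.

**Lemma 7:** Fix the gaps and a number $z_0>0$ below them. There are finite sets $\mathcal X_\ell$ of positive signals, satisfying (1) strictly and with total probability tending to zero, with the following property.

Consider a compact piece of the drain that consists of admissible matrices with $V>z_0$. Suppose that in each gap either $v_1=v_2$ throughout or $\min(v_1,v_2)<\gamma y$ throughout. Let the structure contain $\mathcal X_\ell$, and let its equilibrium matrix at some date tend to the start of this piece as $\ell\to\infty$. Then, as long as agents copy on all other signals, the later matrices traverse the piece with errors and step sizes $o(1)$.

This remains true if $\mathcal X_\ell$ is perturbed sufficiently little.

*Proof:* Remove the gaps from $[z_0,1]$. In each remaining interval, choose a grid of mesh at most $1/\ell$ that contains its endpoints. For every grid point $z$ and each $a\in\{1,2\}$, include a signal of *type $a$* with coordinates
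$$\psi_z\cdot(1\text{ in state }a,\ \ \gamma\text{ in state }a',\ \ \kappa\text{ in states }j>2,\ \ z\text{ in state }*).$$
Choose the weights so that $\sum_z\psi_z\le1/\ell$ and $\sum_{z'<z}\psi_{z'}\le\psi_z/\ell$.

Near admissible matrices, agents in the main columns copy on these signals. In column $*$, the signals never lead to an action $j>2$. A type $a$ signal causes a switch there if $\max(v_a,\gamma v_{a'})>zc_*$, and no switch if the reverse strict inequality holds. Since the odds fall strictly, each signal is tied in at most one period, and such ties have total effect $o(1)$.

In each period, consider the highest grid point at which some signal causes a switch. Call the signals that do so at this point *leading*. The lower grid points have negligible relative weight.

Outside the gaps, this grid point is $V+o(1)$. A leading signal of type $a$ therefore has $v_a=y-o(1)$, and it leads to action $a$.

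Inside a gap, the grid point is $z^-$. Near $v_1=v_2$, both types lead, with equal weights. If instead $v_{a'}<\gamma v_a$, only type $a$ leads, because $\gamma z^+<z^-$.

Let $T_a$ be the accumulated weight of leading signals of type $a$. Parametrize the interpolated matrices by $T_1+T_2$. These paths are uniformly Lipschitz. Along any subsequential limit, mass flows to column $a$ at the rates of Definition 5 per unit of $T_a$. Outside the gaps, $T_a$ increases only when $v_a=y$. Since
$$d\log(v_1/v_2)=-(dT_1-dT_2)/K,$$
the equality $v_1=v_2$ persists once reached, and then $dT_1=dT_2$. Together with the description inside the gaps, this identifies every limit as the drain, up to a change of time.

For fixed $\ell$, every period adds at least $\min_z\psi_z$ to $T_1+T_2$. So the piece is traversed in finite time. ■

We can now prove the central estimate.

**Proposition 3:** There is $\chi\in(0,1)$, depending only on the prior and the bounds, such that every prepared $f$ is a limit of structures $f'\in\mathcal F$ with
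$$1-W(f')\le(1-\chi)\,(1-W(f)).$$

*Proof:* We add two signals that start episodes of action $*$, alternately from actions $1$ and $2$. The drain ends the episodes. Steps 1–5 study an idealized process, and Step 6 realizes it in equilibrium.

*Step 1: The new signals.* Let $\mu$, $N$, $t$ and $s$ be as in Definition 4. Let $\bar\mu$ be the limit of the drain without gaps started at $\mu$. This drain adds the same positive amount, at most $s$, to $c_a$ and $u_a$. Hence
$$\bar t_a:=\bar u_a/\bar c_a\in I_a,\qquad \rho_a:=\bar\mu(a',a)/\bar c_a<\kappa^{-4}.$$
Label states $1$ and $2$ so that $\rho_1\ge\rho_2$. Choose $g_1=g_2=g$ and $g_3,\dots,g_m$ in $(\kappa^{1/2},\kappa)$. For small $h>0$, put
$$b_a=h\,(g\rho_a)^{-K}\ \ge\ h\kappa^{3K}.$$
For $a=1,2$, add the signal
$$E_a=\frac{b_a}{\bar u_a}\cdot(t_a\text{ in state }a,\ \ g_jt_a\text{ in main states }j\ne a,\ \ 1\text{ in state }*).$$
The parameters $t_a=\bar t_a+O(h)$ will be chosen in Step 4. Terms $O(h)$ refer to $h\to0$ with $f$ and $K$ fixed.

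At $t_a=\bar t_a$, the signal $E_a$ creates no tie for the best action along the original path. The first agent, and any agent who observes $*$, strictly prefers $*$ because $t$ is small. In a main column $j\ne a$, action $j$ strictly beats $a$. In column $a$, actions $a$ and $*$ are not tied, by (P2). Every remaining comparison involves some $g_j$, and we choose these numbers to make all such comparisons strict.

For small $h$, the first $N$ decision rules are therefore fixed. The new matrix at date $N$ is a polynomial in $(h,t_1,t_2)$, and equals
$$\mu+h\Delta+O(h^2),\tag{5}$$
where $\Delta$ does not depend on $(t_1,t_2)$.

Next we choose the gaps, using (D3). Put $\eta_2=\xi$. Put $\eta_1=\xi$ if $b_2<4b_1$, and $\eta_1=\xi\rho_2/\rho_1$ otherwise. The first gap has $z^+=10h/\varepsilon$ and $\varepsilon G=\eta_1h$. If $b_2\ge4b_1$, there is a second gap, with $z^+=b_2/(2\varepsilon)$ and $\varepsilon G=(\eta_2-\eta_1)h$. Since $b_2/b_1=(\rho_1/\rho_2)^K$, in both cases
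$$\xi\rho_2/\rho_1\le\eta_1\le\min\{\xi,\ 2\xi\rho_2/\rho_1\}.\tag{6}$$
Finally, set
$$\delta=K^{-7}\rho_1\underline c,\qquad J=2\lfloor\delta/(\xi h)\rfloor .$$

*Step 2: The ideal process.* Define the *deficits*
$$D_a=\frac{t_ac_a-u_a}{1-t_a}.$$
An agent who observes $a$ and receives $E_a$ prefers $*$ to $a$ exactly when $D_a<0$. The deficits do not increase under the drain. Outside the gaps, $D_a$ falls by the amount that $c_a$ rises.

The ideal process starts at (5) and follows the drain. Whenever $D_a$ reaches zero, a *burst on side $a$* occurs: for every state $i$, the mass $\mu(i,a)E_a(i)$ moves at once from column $a$ to column $*$. A burst removes the same amount from $c_a$ and $u_a$, and raises $D_a$ by that amount.

For the moment, ignore bursts and run the initial drain down to level $h$. The masses $v_1$ and $v_2$ meet at a level bounded away from zero, so they are equal when the gaps are crossed. By (4), the masses of states $1$ and $2$ that are transferred are locally Lipschitz in the initial matrix. The gaps change the transferred mass of state $*$ by $O(h)$, and this change varies with $(t_1,t_2)$ by $O(h^2)$. Thus, at level $h$,
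$$D_a=B_a(h)+\frac{\bar c_a}{1-\bar t_a}\,(t_a-\bar t_a)+O(h^2),\tag{7}$$
where $B_a(h)=O(h)$ does not depend on $(t_1,t_2)$.

We will arrange that bursts alternate, starting on side $1$, and occur when $v_1=v_2$. Describe burst $k$ by $(w_k,d_k)$, where $h(1-w_k)$ is the level just before it and $hd_k$ is the deficit of the other side. For the first burst, the deficits in (7) are $D_1=hpw_1$ and $D_2=h(pw_1+d_1)$. By moving $(t_1,t_2)$ along a segment, we can therefore make $(w_1,d_1)$ follow any prescribed segment continuously, up to an error $o(1)$.

*Step 3: From one burst to the next.* Suppose bursts $1,\dots,k$, with $k\le J$, have alternated with $0<w_i<1/2$ and $0<d_i<1$. Let burst $k$ be on side $a$. Write $h(1+e_k)$ for the level at which $v_1$ and $v_2$ next meet. Write $h\hat\eta_k$ for the increase, up to that meeting, in
$$c_a+D_a=\frac{c_a-u_a}{1-t_a}.$$
We show by induction that
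$$|e_k|\le\zeta,\qquad |\hat\eta_k-\eta_a|\le\zeta\eta_a.\tag{8}$$

On either side, $c_a+D_a$ changes only in the gaps, and $c_a+\mu(a,a')+v_a$ is conserved. Let $S_a$ be the sum of $h\hat\eta_i$ over earlier bursts on side $a$. Just before burst $k$, on both sides,
$$c_a=\bar c_a+S_a+O(h),\qquad \mu(a,a')=\bar\mu(a,a')-S_a+O(h),\tag{9}$$
uniformly in $k$. By (6) and the induction hypothesis, $S_2\le2\delta$ and $S_1\le4\delta\rho_2/\rho_1$. Also $\bar\mu(2,1)\ge\rho_1\underline c$ and $\bar\mu(1,2)\ge\rho_2\underline c$. So for small $h$, the four entries in (9) have relative change at most $5K^{-7}$.

Burst $k$ therefore adds $b$ to $v_a$ and $\omega b$ to $v_{a'}$, where
$$b=b_a\big(1+O(K^{-7})\big),\qquad \omega=g\rho_a\big(1+O(K^{-7})\big).$$
If $y\le h$ is the level before the burst, (4) gives
$$M=b\,\omega^K\Big(1+\frac y{\omega b}\Big)^K\Big(1+\frac yb\Big)^{1-K}=h\Big(1+O(K^{-6})+O\big(K\kappa^{-3(K-1)}\big)\Big),$$
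with absolute constants. For large $K$, this is the first bound in (8).

Before the meeting, the drain crosses the first gap. It crosses the second gap, if there is one, exactly when $a=2$. Since $\varepsilon-mt\le c_*\le\varepsilon$, property (D3) gives $\hat\eta_k=\eta_a(1+O(t))$. For small $t_0$, this is the second bound in (8).

At the meeting, $D_{a'}=hd_k$ and
$$D_a=b-(b+y-M)+h\hat\eta_k=h(w_k+e_k+\hat\eta_k).$$
Both deficits then fall at rate $p$ per unit of level. Define
$$w_{k+1}=d_k/p-e_k,\qquad d_{k+1}=w_k+e_k+\hat\eta_k-d_k.\tag{10}$$
If $d_{k+1}>0$ and $w_{k+1}<1/2$, the next burst is on side $a'$ and is described by (10).

*Step 4: Keeping the bursts alternating.* Let $a(k)$ be the side of burst $k$. When $e_k=0$ and $\hat\eta_k=\eta_{a(k)}$, the identity $2-1/p=1/K$ shows that (10) has the periodic solution
$$w_k^\circ=K(\eta_1+\eta_2)-\eta_{a(k)},\qquad d_k^\circ=p\,w^\circ_{k+1}.$$
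These numbers lie between $(K-1)\xi/2$ and $2K\xi$. The solution is unstable, so we select $(t_1,t_2)$ by a standard shooting argument.

Let $\alpha_+$ and $\alpha_-$ be the roots of $\alpha^2+\alpha=1/p$. They satisfy
$$\tfrac12<\alpha_+\le1-\tfrac1{3K},\qquad -2<\alpha_-<-\tfrac32 .$$
Put $X_k^\pm=(w_k-w_k^\circ)+\alpha_\pm(d_k-d_k^\circ)$. By (8) and (10),
$$|X_{k+1}^\pm-\alpha_\pm X_k^\pm|\le5\zeta.\tag{11}$$
If $|X_k^+|$ and $|X_k^-|$ are at most $\xi$, then $|d_k-d_k^\circ|\le\xi$ and $|w_k-w_k^\circ|\le2\xi$. The requirements of Step 3 then hold.

By Step 2, there is a closed interval of parameters on which $|X_1^\pm|\le\xi$ and $X_1^-$ attains both $-\xi$ and $\xi$. Suppose we have such an interval for burst $k$, with $(w_k,d_k)$ and the matrix continuous on it. Then $X^\pm_{k+1}$ are continuous there. By (11), $|X_{k+1}^+|\le\xi$, while $X_{k+1}^-$ takes values below $-\xi$ and above $\xi$. So on some closed subinterval, $X_{k+1}^-$ stays in $[-\xi,\xi]$ and attains both endpoints.

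Induction gives a parameter for which the ideal process makes $J+1$ alternating bursts. Fix this parameter, and stop the process just before the last of these bursts.

*Step 5: No other switches occur.* We check that, for small $h$, this path lies strictly inside the stationary zone of the original signals.

The odds in column $*$ decrease during the initial drain and are $O(h)$ afterwards. The columns $j>2$ do not change. In columns $1$ and $2$, we have $u_a/c_a\le t_a<L(*,a)$ by (P1).

It remains to consider $\mu(j,a)-L(j,a)c_a$ for main states $j\ne a$. By (P1), it is below a negative constant during the initial drain. It suffices to show that it rises by at most $O(h)$ afterwards. Between consecutive bursts every entry moves by $O(h)$, so for $j=a'$ this follows from (9).

Now let $j>2$. Consider a burst on side $a'$ that raises the level to $Y$. Until the next meeting, $v_j$ decays at rate $\kappa$ and the level decays at rate $1$. So at the meeting,
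$$v_j\le M(M/Y)^{\kappa-1}\le2h\big(2(g\rho_{a'})^K\big)^{\kappa-1}\le\frac{h\xi\rho_{a'}}{2\bar\Gamma}.\tag{12}$$
The last inequality holds for large $K$ because $g\rho_{a'}<\kappa^{-3}$.

Count the mass of state $j$ in columns $a$ and $*$ together, but omit column $*$ between each burst on side $a'$ and the following meeting. This count increases only at those meetings, each time by at most (12). Over each pair of bursts, $S_a$ grows by at least $h\eta_a/2\ge h\xi\rho_{a'}/2$. Since $L(j,a)\ge1/\bar\Gamma$, the required bound follows from (9).

Thus the original signals cause no switches, and the odds in the main columns stay below $\kappa^{-4}$. In a main column $j\ne a$ we have $u_j/c_j<t<g_jt_a$. Hence $E_a$ causes a switch only from $a$ to $*$, and only when $D_a\le0$.

A burst of size $b$ adds at most $\kappa^{-3}b$ to each $v_j$ with $j>2$. With (P3) and (D1), this shows that the path is admissible. After a burst, the gaps are crossed at levels $y>4M$. There, by (D2),
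$$\min(v_1,v_2)/y<4^{-1/K}\le\gamma .$$
So every drain in the path meets the hypotheses of Lemma 7, with $z_0=h/(4\varepsilon)$.

*Step 6: Realization in equilibrium.* Fix a small $h$. Add $E_1$, $E_2$ and $\mathcal X_\ell$ to $f$, and perturb very slightly to obtain a tie-free structure $f'$. As $\ell\to\infty$, its matrix at date $N$ tends to (5).

By Lemma 7 and Step 5, the equilibrium then follows the ideal drain. At an ideal burst, one deficit crosses zero at a nonzero rate while the other is positive. The corresponding equilibrium deficit therefore first becomes negative within $o(1)$ of that point. It never equals zero, since $f'$ is tie-free. The next agent, if he observes $a$ and receives $E_a$, switches to $*$. This reproduces the burst up to $o(1)$.

By induction over the finitely many bursts, the equilibrium comes arbitrarily close to the end of the ideal path. Now
$$\operatorname{tr}\mu=\varepsilon+\sum_{j=1}^m(c_j-u_j).$$
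At the end of the ideal path, this exceeds $W(f)$ by at least $(1-t)(1-\zeta)\xi hJ/2-O(h)$. For small $h$ and then large $\ell$, we obtain $W(f')\ge W(f)+\delta/2$, with $f'$ as close to $f$ as we wish.

By (P3), $1-W(f)<2m^2\pi\rho_1$. The proposition follows with $\chi=K^{-7}\underline c/(4m^2\pi)$. ■

### D. Asymptotic Learning

We now state the main result.

**Proposition 4:** Let the $m\ge2$ main states be equally likely, let $*$ have any prior $\varepsilon\in(0,1)$, and let Assumption 1 hold. For generic $f\in\mathcal F$:

(a) $f$ is positive, and every equilibrium of the immediate-neighbor model has asymptotic learning.

(b) If at least one bound $\Gamma_{ij}$ is finite, no equilibrium of the full-history model has asymptotic learning.

*Proof:* The sets $\mathcal O_k=\{f:W(f)>1-1/k\}$ are open by Lemma 3. We show that they are dense.

Suppose first that all bounds are finite. Let $\mathcal O$ be a nonempty open set, and suppose that $e=\inf_{\mathcal O}(1-W)$ is positive. The set of $f\in\mathcal O$ with $1-W(f)<e/(1-\chi)$ is nonempty and open. By Lemma 6, it contains a prepared structure. Proposition 3 then gives $f'\in\mathcal O$ with $1-W(f')<e$, a contradiction. So $e=0$, and every $\mathcal O_k$ is dense.

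If some bounds are infinite, approximate a given structure by a positive finite one. That structure belongs to the subclass of $\mathcal F$ obtained by replacing the infinite bounds with a large finite number. The previous case applies within this subclass, so $\mathcal O_k$ is again dense.

Thus $W=1$ generically. Together with Lemma 1, this proves (a). Proposition 1 then gives (b). ■

Since $\mathcal O_k$ is open and dense, it contains positive finite structures. The long-run error can therefore be made arbitrarily small with finitely many signals, robustly to small perturbations and without relaxing (1). On the other hand, "generic" cannot be replaced by "every": prepared structures are dense and do not learn.

For three states, the necessary and the sufficient conditions meet.

**Corollary 1:** Let there be three equally likely states. Prescribe bounds $f_j\le\Gamma_{ij}f_i$, with $\Gamma_{ij}\in(1,\infty]$, for all six ordered pairs, and let agents observe their immediate neighbor.

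(a) If some state appears in no finite bound, a generic structure obeying the bounds has asymptotic learning in every equilibrium.

(b) Otherwise, no positive structure obeying the bounds has asymptotic learning in any equilibrium.

*Proof:* Part (a) is Proposition 4 with $m=2$ and $\varepsilon=1/3$. In case (b), at most one pair is unbounded, so Proposition 2 applies. ■

## VI. Conclusions

With two states, bounded beliefs prevent learning whether agents see one past action or all of them. We showed that the two observation structures separate once there is a third state. For equally likely main states and bounds satisfying Assumption 1, one unrestricted extra state generically allows agents who see only their neighbor to learn, however unlikely that state is. As long as one bound is finite, agents who see the whole history still fail.

The genericity is topological and concerns all the densities jointly. The proof relies on very rare signals, gives no rate of convergence, and does not identify a familiar parametric family that learns. It also remains open, for four or more states, whether connectedness of the graph of unbounded pairs is generically sufficient when no single state is free of bounds.
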